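\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}

\title{The Cost of a Rare Random Horizon\\ under Epstein-Zin Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

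\begin{document}
\maketitle

\begin{abstract}
This paper determines how much an improbable forced exit costs an Epstein-Zin investor whose risk aversion $\gamma$ and elasticity of intertemporal substitution $\psi$ exceed one. The market may be incomplete, and is driven by a smooth nondegenerate diffusion in a bounded domain. The investor is forced out when the state comes within $\eps$ of a compact smooth submanifold of codimension at least two. She then keeps a fraction $\eps^\zeta$ of her wealth, where $0<\zeta\le\infty$. The probability $p_\eps$ of this event tends to zero. We prove that its welfare cost is $p_\eps^{\chi+o(1)}$, with $\chi=(1-\min\{\zeta,2/(\psi-1)\}/\eta_*)^+$. The number $\eta_*$ comes from an explicit algebraic equation in $\gamma$ and the correlations between the state and the traded assets. When nothing is recovered, the cost tends to zero if and only if $\psi\ge1+2/\eta_*$. Below this threshold, an exit that never occurs in the limit still raises the consumption ratio in every state, and we find the leading behavior of the limiting strategies at the critical part of the submanifold. For a Heston model, the corresponding criterion is a preference-dependent strengthening of Feller's condition.
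\end{abstract}

\section{Introduction}\label{sec:intro}

The recursive preferences of Epstein and Zin \cite{EZ89} and Duffie and Epstein \cite{DE92} let one choose the risk aversion $\gamma$ and the elasticity of intertemporal substitution (EIS) $\psi$ separately. Since Bansal and Yaron \cite{BY04}, much of the applied literature has taken $\gamma,\psi>1$. For these parameters, the consumption-investment problem is well understood on a fixed horizon; see \cite{Xing,MX18,FTZ}. Aurand and Huang \cite{AH} solve it on an unbounded random horizon, under exponential moment conditions. Their numerical examples show that a default barrier or an exit rule can move the optimal strategies far from their fixed-horizon levels. In their default example, the effect fades as the forced exit becomes unlikely.

In this paper, we ask how the effect of a random horizon is related to its probability. Every model leaves out some remote ways in which an investor may be forced from the market. One would like to know how large the resulting error is, and at the very least that it is small when the omitted event is improbable.

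Earlier work does not answer this. Kraft and Steffensen \cite{KS06} treat a given default barrier under time-separable utility. Larsen and Yu \cite{LY12} study continuity in a deterministic horizon under expected utility, and Monoyios and Mostovyi \cite{MM} prove stability of the Epstein-Zin problem in the market coefficients. The recent factor-model results \cite{BL26,Tai26} concern an infinite horizon and exclude the case $\gamma,\psi>1$. Under expected power utility, an unhedgeable disaster of probability $p$ that leaves a fraction $R$ of wealth receives the weight $pR^{1-\gamma}$, as in Barro \cite{Barro06}. If $R=0$, any positive probability makes utility equal to $-\infty$, a simple instance of Weitzman's dismal theorem \cite{Weitzman09}.

We work in the exit-time framework of \cite[Appendix C]{AH}, with any number of factors and assets, and with smooth nondegenerate coefficients on a bounded domain. The forced exit occurs when the state reaches the $\eps$-neighborhood of a compact smooth submanifold $K$ of codimension $k\ge2$. Unlike \cite{AH}, we let the exit destroy wealth: the recovered fraction is $\eps^\zeta$, with $\zeta=\infty$ meaning total loss. As the diffusion never hits $K$ itself, the probability $p_\eps$ of a forced exit tends to zero.

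Our main result, Theorem~\ref{thm:main}, shows that the welfare cost $\ell_\eps$, measured as a fraction of initial wealth, obeys
\begin{equation}\label{law}
\ell_\eps=p_\eps^{\chi+o(1)},\qquad \chi=\Big(1-\frac{\min\{\zeta,\,2/(\psi-1)\}}{\eta_*}\Big)^+ .
\end{equation}
Here $\eta_*$ is the minimum over $K$ of the nonnegative root $\eta$ of
\[
\sum_{i=1}^k\frac{1}{2+\eta(\gamma-1)\big(1-\frac{\gamma-1}{\gamma}\rho_i^2\big)}=1,
\]
and $\rho_1,\dots,\rho_k$ are the canonical correlations between asset returns and the movement of the state normal to $K$. If $\eta_*=0$, we read $\chi=0$. Risk aversion and hedging thus enter only through $\eta_*$, while the EIS only caps the perceived severity of the loss. Since $\chi<1$, the investor overweights the small probability by a power.

The cost need not vanish at all. With total loss, $\ell_\eps\to0$ if and only if $\psi\ge1+2/\eta_*$. For smaller $\psi$, it tends to a limit strictly between $0$ and $1$. The horizons then converge almost surely to the original one, while the values and the optimal consumption ratios converge to something else. Theorem~\ref{thm:limit} describes the limiting strategies.

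Two examples illustrate these results. In Section~\ref{subsec:ex1}, the preferences are those of \cite[Section 4.2]{AH} and there are five factors. The cost persists if at most one factor is traded, vanishes more slowly than any power of $p_\eps$ if two are, and equals $p_\eps^{1/3+o(1)}$ if all five are. In Section~\ref{subsec:ex2}, we show that Feller's condition does not justify ignoring a total loss at a barrier near zero in the Heston model, and we find the condition that does.

Our analysis starts from the observation that total loss leads to a backward stochastic differential equation (BSDE) with an infinite terminal value. At exit times, such equations were studied by Popier \cite{Popier07} and in \cite{KP16,SPS}, using the estimate of Keller \cite{Keller57} and Osserman \cite{Osserman57}. The same estimate lets us solve the investor's problem for each $\eps$ (Theorem~\ref{thm:ver}). The limit $\eps\downarrow0$ is then a question about singularities along $K$ of an equation whose leading part is
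\begin{equation}\label{model}
\tfrac12\tr(G\nabla^2v)+\tfrac12\nabla v^\top M\nabla v=e^v .
\end{equation}
If $M$ is a constant multiple of $G$, as in a complete market, a distortion transformation in the spirit of \cite{Zar01} reduces \eqref{model} to an equation of the type $\Delta w=w^p$. For that equation, removable points and submanifolds were identified by Brezis and V\'eron \cite{BV80} and V\'eron \cite{Veron81b}, isolated singularities were classified in \cite{Veron81a}, and removable compact sets were characterized by Baras and Pierre \cite{BP84}. In that special case our threshold is theirs, and their dichotomy between weak and strong singularities guided us. Equations with terms depending on $|\nabla w|$ are treated in \cite{MN}, among others.

Under partial hedging, $M$ is in general not proportional to $G$, and no change of the unknown removes the gradient term. Our key observation is that the singular solutions are nevertheless explicit to leading order, provided that each strength $s$ of the singularity is given its own geometry. For constant coefficients and $q_s(y)=y^\top(G+sM)^{-1}y$, the function $v=-s\log q_s$ turns the left side of \eqref{model} into
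\[
\frac{s}{q_s}\Big(2-\tr\big[G(G+sM)^{-1}\big]\Big).
\]
Our barriers near $K$ are built from this family. To our knowledge, the resulting trace criterion and the law \eqref{law} are new.

Section~\ref{sec:EZ} defines utility when the bequest may vanish, and Section~\ref{sec:CI} solves the exit problem. The main results are in Section~\ref{sec:rare} and the examples in Section~\ref{sec:ex}. The proofs are collected in the appendices.

\section{Epstein-Zin Preferences with a Vanishing Bequest}\label{sec:EZ}

Let $B$ be an $N$-dimensional Brownian motion with its augmented filtration, and let $\tau$ be a stopping time with $0<\tau<\infty$ a.s. We fix a discount rate $\delta>0$ and $\gamma,\psi>1$ throughout, and set
\[
\theta:=\frac{1-\gamma}{1-1/\psi}<0,\qquad \beta:=-\frac{\theta}{\psi}=\frac{\gamma-1}{\psi-1}>0 .
\]
A consumption plan consists of a progressively measurable rate $c_t\ge0$, locally integrable on $[0,\tau)$, and a bequest $c_\tau\ge0$ known at time $\tau$. As in \cite{Xing,AH}, its Epstein-Zin utility process $V^c$ is described through $U_t=e^{-\delta\theta t}(1-\gamma)V^c_t$, which should satisfy
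\begin{equation}\label{BSDE}
U_t-\int_0^t g_sU_s^{1-1/\theta}\,\dd s\ \text{ is a local martingale},\qquad U_\tau=\xi,
\end{equation}
where $g_t:=-\delta\theta e^{-\delta t}c_t^{1-1/\psi}\ge0$ and $\xi:=e^{-\delta\theta\tau}c_\tau^{1-\gamma}$.

Since $\xi=\infty$ on $\{c_\tau=0\}$, we use minimal supersolutions, an idea familiar from \cite{DHK13,KP16}. A \emph{supersolution} of \eqref{BSDE} is a strictly positive continuous adapted process $U$ on $[0,\tau)$ such that the process in \eqref{BSDE} is a local supermartingale on $[0,\tau)$ and $\liminf_{t\uparrow\tau}U_t\ge\xi$. Localization is along stopping times that announce $\tau$. We define
\begin{equation}\label{utility}
V_0^c:=\frac{1}{1-\gamma}\inf\{U_0: U\text{ is a supersolution}\}\in[-\infty,0],\qquad \inf\emptyset:=\infty .
\end{equation}

\begin{remark}
Definition \eqref{utility} agrees with the usual one whenever \eqref{BSDE} has a nonnegative solution $\hat U$ of class $D$, as in \cite{Xing,AH}. Indeed, $\hat U+1/j$ is a supersolution for every $j$. Conversely, let $U$ be any supersolution. By Tanaka's formula and $g\ge0$, $(\hat U-U)^+$ is a local submartingale. It is dominated by $\hat U$ and tends to zero at $\tau$, so $\hat U_0\le U_0$.
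\end{remark}

\begin{remark}\label{rem:dismal}
If one took $\psi<1<\gamma$, which includes time-separable utility, then $g\le0$ and every supersolution would be a nonnegative local supermartingale. Any plan with $\P(c_\tau=0)>0$ would then have utility $-\infty$. We will see that this does not happen for $\psi>1$.
\end{remark}

\section{The Consumption-Investment Problem}\label{sec:CI}

\subsection{The Setup}

The state $Y$ takes values in $\R^n$. Together with a riskfree asset $S^0$ and risky assets $S^i$, it follows
\begin{align*}
\dd Y_t&=b(Y_t)\,\dd t+\Sigma(Y_t)\,\dd B_t,\qquad Y_0=y,\\
\dd S^0_t/S^0_t&=r(Y_t)\,\dd t,\qquad S^0_0=1,\\
\dd S^i_t/S^i_t&=r(Y_t)\,\dd t+\sigma_i(Y_t)\big(\lambda(Y_t)\,\dd t+\dd B_t\big),
\end{align*}
where $\sigma_i$ is the $i$-th row of a matrix $\sigma$. Let $\Pi(y)$ be the orthogonal projection of $\R^N$ onto the row space of $\sigma(y)$. Without loss of generality, the market price of risk satisfies $\Pi\lambda=\lambda$.

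Let $\cO\ni y$ be a bounded open set with $C^\infty$ boundary, and let $\tau$ be the exit time of $Y$ from $\cO$. We split $\partial\cO$ into disjoint closed sets $\Gamma_0$ and $\Gamma_1$, either of which may be empty. An exit through $\Gamma_0$ leaves wealth intact. An exit through $\Gamma_1$ leaves the fraction $R\in[0,1]$, called the \emph{recovery}.

\begin{assump}\label{A1}
On a neighborhood of the closure of the domain, $b,\Sigma,r,\lambda,\sigma$ are $C^\infty$, and $\Sigma$ and $\sigma$ have full row rank.
\end{assump}

In particular, $\tau<\infty$ a.s. A \emph{strategy} is a progressively measurable pair $(\pi,\tilde c)$ with $\pi_t=\Pi(Y_t)\pi_t$, $\tilde c_t\ge0$, and $\int_0^t(|\pi_s|^2+\tilde c_s)\,\dd s<\infty$ for $t<\tau$. Here $\pi$ is $\sigma^\top$ times the vector of portfolio proportions, and $\tilde c$ is the ratio of consumption to wealth. Wealth evolves by
\[
\dd X_t/X_t=(r(Y_t)-\tilde c_t)\,\dd t+\pi_t\cdot\big(\lambda(Y_t)\,\dd t+\dd B_t\big),\qquad X_0=x>0 .
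\]
Since $X\cE(-\int\lambda\cdot\dd B)/S^0$ is a nonnegative local supermartingale, $X_\tau:=\lim_{t\uparrow\tau}X_t$ exists in $[0,\infty)$. The strategy generates the plan with $c_t=\tilde c_tX_t$ for $t<\tau$ and
\[
c_\tau=X_\tau\ \text{ on }\{Y_\tau\in\Gamma_0\},\qquad c_\tau=RX_\tau\ \text{ on }\{Y_\tau\in\Gamma_1\}.
\]
The value $V^*(x,y)$ is the supremum of $V_0^c$ over all strategies.

\subsection{The Ansatz}

Following \cite{Xing,AH}, we look for a value of the form $\frac{x^{1-\gamma}}{1-\gamma}e^{\beta v(y)}$. Define
\begin{gather*}
A:=I-\tfrac{\gamma-1}{\gamma}\Pi,\qquad G:=\Sigma\Sigma^\top,\qquad M:=\beta\Sigma A\Sigma^\top,\qquad h:=\delta\psi+(1-\psi)\Big(r+\frac{|\lambda|^2}{2\gamma}\Big),\\
\cL_0w:=\tfrac12\tr(G\nabla^2w)+\big(b+\tfrac{1-\gamma}{\gamma}\Sigma\lambda\big)\cdot\nabla w .
\end{gather*}
As the eigenvalues of $A$ lie in $[1/\gamma,1]$, we have
\begin{equation}\label{MG}
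\kappa G\le M\le\beta G,\qquad\text{with}\quad \kappa:=\beta/\gamma .
\end{equation}
Dynamic programming leads to
\begin{equation}\label{HJB}
\cL_0v+\tfrac12\nabla v^\top M\nabla v+h=\delta^\psi e^v\ \text{ in }\cO,\qquad v|_{\Gamma_0}=0,\qquad v|_{\Gamma_1}=(\psi-1)\log(1/R),
\end{equation}
and to the candidate feedback strategy
\begin{equation}\label{opt}
\pi^*=\frac{\lambda+\beta\Pi\Sigma^\top\nabla v}{\gamma},\qquad \tilde c^*=\delta^\psi e^v .
\end{equation}

\begin{proposition}\label{prop:PDE}
Let Assumption~\ref{A1} hold. For $R>0$, \eqref{HJB} has a unique solution $v^R\in C^\infty(\overline\cO)$. As $R\downarrow0$, $v^R$ increases to a function in $C^2(\overline\cO\setminus\Gamma_1)$ that solves the equation, vanishes on $\Gamma_0$, and tends to $+\infty$ at $\Gamma_1$.
\end{proposition}

The proof is in Appendix~\ref{app:PDE}. When $R=0$, ``the solution of \eqref{HJB}'' means this limit.

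\subsection{Verification}

\begin{theorem}\label{thm:ver}
Let Assumption~\ref{A1} hold, let $R\in[0,1]$, and let $v$ be the solution of \eqref{HJB}. Then $V^*(x,y)=\frac{x^{1-\gamma}}{1-\gamma}e^{\beta v(y)}$, and \eqref{opt} is optimal among all strategies.
\end{theorem}

The proof is in Appendix~\ref{app:ver}. In contrast to Remark~\ref{rem:dismal}, the value is finite even when all wealth is lost with positive probability.

\begin{remark}
For $R=1$, \eqref{opt} is the strategy of \cite{AH}. We need a separate verification because the exponential moment conditions of \cite{AH} involve $\nabla v$, which is not uniformly bounded in the limits we take.
\end{remark}

\section{Rare Horizons}\label{sec:rare}

Fix a bounded connected open set $\cD\subset\R^n$ with $C^\infty$ boundary, on which Assumption~\ref{A1} is imposed. The \emph{benchmark problem} has $\cO=\cD$ and $\Gamma_1=\emptyset$. We denote its data by $V^*_0$, $v_0$ and $(\pi^*_0,\tilde c^*_0)$.

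\begin{assump}\label{A2}
$K\subset\cD$ is a nonempty compact $C^\infty$ submanifold of $\R^n$, without boundary, of codimension $k\ge2$. A single point is allowed, with $k=n$.
\end{assump}

Write $d(y):=\dist(y,K)$, $K_\eps:=\{d\le\eps\}$ and $\cD_\eps:=\cD\setminus K_\eps$. Fix a \emph{severity} $\zeta\in(0,\infty]$. For small $\eps>0$, the \emph{$\eps$-problem} has
\[
\cO=\cD_\eps,\qquad\Gamma_0=\partial\cD,\qquad\Gamma_1=\partial K_\eps,\qquad R=\eps^\zeta\quad(\eps^\infty:=0).
\]
Its data are $\tau_\eps$, $V^*_\eps$, $v_\eps$ and $(\pi^*_\eps,\tilde c^*_\eps)$. For $y\in\cD\setminus K$, the probability of a forced exit is $p_\eps:=\P(Y_{\tau_\eps}\in\partial K_\eps)$. A nondegenerate diffusion does not hit a submanifold of codimension at least two \cite[Chapter 11]{Friedman76}. Hence $p_\eps\to0$, and almost surely $\tau_\eps$ equals the benchmark horizon for all small $\eps$. The \emph{cost} $\ell_\eps$ is defined by $V^*_\eps(x,y)=V^*_0((1-\ell_\eps)x,y)$. By Theorem~\ref{thm:ver},
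\begin{equation}\label{cost}
1-\ell_\eps=\exp\Big(-\frac{v_\eps(y)-v_0(y)}{\psi-1}\Big)=\Big(\frac{\tilde c^*_0(y)}{\tilde c^*_\eps(y)}\Big)^{1/(\psi-1)} .
\end{equation}
So $\ell_\eps$ also measures the distortion of optimal consumption.

\subsection{The Cost of a Forced Exit}

For $z\in K$, let the columns of the $n\times k$ matrix $E$ be an orthonormal basis of the normal space to $K$ at $z$. Let $\rho_1^2(z),\dots,\rho_k^2(z)\in[0,1]$ be the eigenvalues of
\[
(E^\top GE)^{-1}E^\top\Sigma\Pi\Sigma^\top E,
\]
with all coefficients evaluated at $z$. These are the squared canonical correlations between $E^\top\dd Y$ and the asset returns. Set
\[
a_i(z):=(\gamma-1)\Big(1-\frac{\gamma-1}{\gamma}\rho_i^2(z)\Big)>0 .
\]
Define $\eta(z)\ge0$ and the \emph{effective codimension} $\fd(z)$ by
\begin{equation}\label{eta}
\sum_{i=1}^k\frac{1}{2+\eta(z)a_i(z)}=1,\qquad \fd(z):=\sum_{i=1}^k\frac{\psi-1}{\psi-1+a_i(z)} .
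\end{equation}
The function $\eta$ is continuous, does not depend on $\psi$, and is positive if and only if $k\ge3$. Finally, let
\[
\eta_*:=\min_K\eta,\qquad \psi_*:=1+\frac{2}{\eta_*}\in(1,\infty],\qquad \bar\zeta:=\min\Big\{\zeta,\frac{2}{\psi-1}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $\gamma,\psi>1$, let Assumptions~\ref{A1} and \ref{A2} hold, and fix $y\in\cD\setminus K$. The following hold as $\eps\downarrow0$.
\begin{itemize}
\item[(i)] If $\bar\zeta\le\eta_*$, then $p_\eps\asymp\eps^{k-2}$ and
\[
\lim\frac{\log\ell_\eps}{\log p_\eps}=1-\frac{\bar\zeta}{\eta_*} .
\]
\item[(ii)] If $\bar\zeta>\eta_*$, then $0<\liminf\ell_\eps\le\limsup\ell_\eps<1$.
\item[(iii)] If $\psi\ge\psi_*$, then for every $\zeta$ we have $\ell_\eps\to0$, and $(\pi^*_\eps,\tilde c^*_\eps)\to(\pi^*_0,\tilde c^*_0)$ locally uniformly on $\cD\setminus K$.
\end{itemize}
In particular, with zero recovery,
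\begin{equation}\label{iff}
\ell_\eps\to0\quad\Longleftrightarrow\quad\psi\ge\psi_*\quad\Longleftrightarrow\quad\min_K\fd\ge2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The last condition in \eqref{iff} parallels the condition $k\ge2$ for $K$ to be unattainable. The investor, however, counts each normal direction as only a fraction of a dimension, and the fraction is larger when the direction is better hedged.

\begin{remark}
Put $\hat R:=\eps^{\bar\zeta}=\max\{R,\eps^{2/(\psi-1)}\}$. If all $\rho_i$ vanish, then $\eta_*=(k-2)/(\gamma-1)$, and (i) says that $\ell_\eps=p_\eps\hat R^{1-\gamma}\eps^{o(1)}$. This is the usual disaster weight with $R$ replaced by $\hat R$. If all $\rho_i^2$ equal one, it becomes $p_\eps\hat R^{(1-\gamma)/\gamma}\eps^{o(1)}$. Equation \eqref{eta} covers all the intermediate cases.

The floor on $\hat R$ has a simple interpretation. At distance $\eps$ from the barrier, the investor has a warning time of order $\eps^2$. Spending a unit of wealth over that time is worth as much as a bequest of order $\eps^{2/(\psi-1)}$.
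\end{remark}

\begin{remark}
When $\psi=\psi_*$ and $\zeta=\infty$, (i) and (iii) show that the cost vanishes, but more slowly than any power of $p_\eps$. In the other borderline case, $\zeta=\eta_*<2/(\psi-1)$, we prove that the exponent is zero but do not decide whether $\ell_\eps\to0$.
\end{remark}

\subsection{The Limiting Strategies}

For $y$ near $K$, let $z=z(y)$ be the nearest point of $K$. For $s>0$, define
\begin{equation}\label{qs}
Q_s(z):=E\big(E^\top(G+sM)E\big)^{-1}E^\top,\qquad q_s(y):=(y-z)^\top Q_s(z)(y-z),
\end{equation}
with $E,G,M$ taken at $z$. The matrix $Q_s$ does not depend on the choice of $E$. Hence $q_s$ is smooth near $K$, and $q_s\asymp d^2$.

\begin{theorem}\label{thm:limit}
Let $\gamma,\psi>1$, let Assumptions~\ref{A1} and \ref{A2} hold, and suppose $\bar\zeta>\eta_*$. Every sequence $\eps_j\downarrow0$ has a subsequence along which $(\pi^*_\eps,\tilde c^*_\eps)$ converges locally uniformly on $\cD\setminus K$. Any limit $(\pi,\tilde c)$ satisfies $\tilde c>\tilde c^*_0$ everywhere on $\cD\setminus K$. If $z_0\in K$ and $\eta(z_0)<\bar\zeta$, then, as $y\to z_0$,
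\begin{equation}\label{blowup}
\tilde c(y)\sim\frac{2-\fd(z_0)}{q_1(y)},\qquad \pi(y)=-\frac{\beta}{\gamma}\,\Pi\Sigma^\top\nabla\log q_1(y)+o\Big(\frac1{d(y)}\Big).
\end{equation}
If $\zeta=\infty$, the whole family converges. If $\bar\zeta>\max_K\eta$, the whole family converges to the same limit as for $\zeta=\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. Note that $\zeta$ does not appear in \eqref{blowup}. Once the severity passes the threshold, the leading behavior is that of an investor who expects to lose everything.

\subsection{Irregular Sets}

For sets without smoothness, a comparison with \cite{BP84} gives a complement to \eqref{iff}. Let $K\subset\cD$ be any compact set that $Y$, started in $\cD\setminus K$, a.s.\ does not hit before leaving $\cD$. Take compact sets $K^j\subset\cD$ with smooth boundary, such that $K^{j+1}\subset\operatorname{int}K^j$ and $\bigcap_jK^j=K$. Call $K$ \emph{negligible} if, for every $y\in\cD\setminus K$, the cost of a forced exit at $\partial K^j$ with zero recovery tends to zero. Let $\capa_{2,q}$ be the capacity associated with $W^{2,q}(\R^n)$.

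\begin{proposition}\label{prop:cap}
Let Assumption~\ref{A1} hold, let $K$ be as just described, and suppose $\kappa_1G\le M\le\kappa_2G$ on $\overline\cD$ for constants $\kappa_1,\kappa_2>0$. Then
\[
\capa_{2,1+\kappa_2}(K)=0\quad\Longrightarrow\quad K\text{ is negligible}\quad\Longrightarrow\quad\capa_{2,1+\kappa_1}(K)=0 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:cap}. The criterion is exact in a complete market ($\kappa_1=\kappa_2=\beta/\gamma$) and when the state is uncorrelated with the assets ($\kappa_1=\kappa_2=\beta$). Under partial hedging it leaves a gap, which Theorem~\ref{thm:main} closes for submanifolds.

\section{Examples}\label{sec:ex}

\subsection{The Value of Additional Hedging Instruments}\label{subsec:ex1}

Let $Y=y+B$ in $\R^k$, let $\cD$ be a ball centered at the origin, and let $K=\{0\}$. Suppose that the traded assets span exactly $j$ of the $k$ coordinates. Then $j$ of the $\rho_i^2$ equal one and the others vanish, so
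\[
\fd=j\,\frac{\gamma(\psi-1)}{\gamma\psi-1}+(k-j)\,\frac{\psi-1}{\gamma+\psi-2} .
\]
Take $\gamma=2$ and $\psi=1.5$, as in \cite[Section 4.2]{AH}, with $k=5$ and zero recovery. Then $\fd=(10+j)/6$ and $\bar\zeta=4$. The probability $p_\eps\asymp\eps^3$ is the same for every $j$, but the cost is not:
\begin{center}
\begin{tabular}{c|c|c|l}
$j$&$\eta_*$&$\psi_*$&cost as $\eps\downarrow0$\\ \hline
$0$&$3$&$5/3$&tends to a limit in $(0,1)$\\
$2$&$4$&$3/2$&tends to zero more slowly than any power of $p_\eps$\\
$5$&$6$&$4/3$&$p_\eps^{1/3+o(1)}$
\end{tabular}
\end{center}
The case $j=1$ behaves like $j=0$, since $\fd=11/6<2$.

With the values $\gamma=10$ and $\psi=1.5$ of \cite{BY04}, a traded direction counts as $5/14$ of a dimension and an untraded one as $1/19$. The cost of total loss then persists for $2\le k\le5$ in a complete market, and for $2\le k\le37$ if no direction is traded.

\subsection{The Heston Model}\label{subsec:ex2}

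As in \cite[Section 4.2]{AH}, consider an investor who exits when a square-root factor reaches extreme values. Let
\begin{align*}
\dd Y_t&=(b_0-b_1Y_t)\,\dd t+\varsigma\sqrt{Y_t}\,\dd B^1_t,\\
\dd S_t/S_t&=(r+\lambda_0Y_t)\,\dd t+\sqrt{Y_t}\big(\rho\,\dd B^1_t+\sqrt{1-\rho^2}\,\dd B^2_t\big),
\end{align*}
with constant parameters and $\varsigma>0$. Assume the strict Feller condition $\varphi:=2b_0/\varsigma^2>1$, so that $Y$ never reaches zero. Take $\cO=(\eps,\bar y)$, $\Gamma_0=\{\bar y\}$ and $\Gamma_1=\{\eps\}$. Here $\ell_\eps$ denotes the cost of having $R=0$ instead of $R=1$. As the diffusion degenerates at zero, this case needs its own argument.

\begin{proposition}\label{prop:Heston}
Let $\gamma,\psi>1$, $\varphi>1$ and $y\in(0,\bar y)$. If
\begin{equation}\label{Feller}
\frac{2b_0}{\varsigma^2}\ \ge\ 1+\frac{\gamma-1}{\psi-1}\Big(1-\frac{\gamma-1}{\gamma}\rho^2\Big),
\end{equation}
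then $\ell_\eps\to0$. Otherwise, $\liminf_{\eps\downarrow0}\ell_\eps>0$.
\end{proposition}

The proof is in Appendix~\ref{app:Heston}. For $\rho=0$ and $\psi=1.5$, the right side of \eqref{Feller} is $3$ when $\gamma=2$ and $19$ when $\gamma=10$.

\appendix

\section{Proofs for Section \ref{sec:CI}}

The equations below have the form
\begin{equation}\label{general}
\tfrac12\tr(G\nabla^2w)+\mu\cdot\nabla w+\tfrac12\nabla w^\top M\nabla w+f_0=f_1e^w,
\end{equation}
with smooth bounded coefficients, $G$ uniformly elliptic, and $\inf f_1>0$. A $C^2$ function is a \emph{subsolution} if ``$\ge$'' holds in \eqref{general}, and a \emph{supersolution} if ``$\le$'' holds. We use four facts.

\begin{itemize}
\item[(E1)] \emph{Comparison.} Let $\underline w$ be a subsolution and $\overline w$ a supersolution on a bounded open set. If $\limsup(\underline w-\overline w)\le0$ at every boundary point, then $\underline w\le\overline w$. Indeed, at a positive interior maximum of $\underline w-\overline w$, the gradients agree and the Hessians are ordered, which contradicts $e^{\underline w}>e^{\overline w}$.

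\item[(E2)] \emph{Existence} \cite{AC78}. Suppose that a subsolution lies below a supersolution on a smooth bounded domain, both are smooth up to the boundary, and smooth boundary data lie between them. Then the Dirichlet problem has a solution between them. By elliptic regularity it is smooth up to the boundary.

\item[(E3)] \emph{Compactness} \cite[Chapter 4]{LU68}. A uniformly bounded family of solutions is bounded in $C^{2,1/2}$ on compact subsets. This also holds up to smooth portions of the boundary on which the solutions vanish. The coefficients may vary with the solution, provided they stay uniformly smooth and uniformly elliptic.

\item[(E4)] \emph{The Keller--Osserman bound.} A solution on a bounded open set $\cO$ satisfies $w\le C-2\log\dist(\cdot,\partial\cO)$, where $C$ depends only on the coefficients and on a bound for the diameter of $\cO$. To see this, take a closed ball in $\cO$ with center $y_0$ and radius $\varrho$, and put $\Theta:=\varrho^2/(\varrho^2-|y-y_0|^2)^2$. For $\overline w=C+\log\Theta$, the left side of \eqref{general} is at most $C'\Theta$, with $C'$ independent of $C$. So $\overline w$ is a supersolution for large $C$, and (E1) gives $w(y_0)\le C-2\log\varrho$.
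\end{itemize}

\subsection{Proof of Proposition \ref{prop:PDE}}\label{app:PDE}

Let $R>0$. Large constants are supersolutions of \eqref{HJB}. The solution of $\cL_0\underline v=\delta^\psi+\max|h|$ with zero boundary values is nonpositive, and is therefore a subsolution. By (E1) and (E2), $v^R$ exists, is unique, and increases as $R$ decreases.

By (E4), the family $(v^R)$ is locally bounded in $\cO$. Comparison with a large constant on a collar of $\Gamma_0$ extends the bound up to $\Gamma_0$. By (E3), the limit lies in $C^2(\overline\cO\setminus\Gamma_1)$, solves the equation, and vanishes on $\Gamma_0$. It tends to $+\infty$ at $\Gamma_1$ because it dominates every $v^R$.\qed

\subsection{Proof of Theorem \ref{thm:ver}}\label{app:ver}

Fix a strategy and a supersolution $U$ of \eqref{BSDE}. Define $\tilde v$ by $U_t=e^{-\delta\theta t}X_t^{1-\gamma}e^{\beta\tilde v_t}$. By the Doob--Meyer decomposition, martingale representation and It\^o's formula, on $[0,\tau)$ we have
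\begin{equation}\label{dv}
\dd\tilde v_t=-H^{\pi_t,\tilde c_t}(Y_t,\tilde v_t,\tilde Z_t)\,\dd t+\tilde Z_t\cdot\dd B_t-\dd L_t,
\end{equation}
where $L$ is continuous and nondecreasing, and
\[
H^{\pi,\tilde c}(y,v,Z):=\delta\psi+\tfrac\beta2|Z|^2+(1-\psi)\Big(r+\pi\cdot(\lambda+\beta Z)-\tfrac\gamma2|\pi|^2-\tilde c\Big)-\delta\psi\,\tilde c^{\,1-1/\psi}e^{v/\psi}.
\]
Conversely, \eqref{dv} with $L=0$ gives the local martingale property in \eqref{BSDE}. The minimum of $H^{\pi,\tilde c}$ over $\pi=\Pi\pi$ and $\tilde c\ge0$ is attained at $\pi=(\lambda+\beta\Pi Z)/\gamma$ and $\tilde c=\delta^\psi e^v$. It equals
\[
H(y,v,Z):=\tfrac\beta2Z^\top AZ+\tfrac{1-\gamma}{\gamma}\lambda\cdot Z+h-\delta^\psi e^v .
\]
With $Z_t:=(\Sigma^\top\nabla v)(Y_t)$, equation \eqref{HJB} says that $\dd v(Y_t)=-H(Y_t,v(Y_t),Z_t)\,\dd t+Z_t\cdot\dd B_t$.

\medskip
{\bf Step 1: The candidate attains at least the stated value.} Let $X^*$ be the wealth under \eqref{opt}, and put $U^*_t:=e^{-\delta\theta t}(X^*_t)^{1-\gamma}e^{\beta v(Y_t)}$. By the above, $U^*$ has the local martingale property in \eqref{BSDE}. The boundary conditions give $U^*_t\to\xi$ as $t\uparrow\tau$. When $R=0$ and $Y_\tau\in\Gamma_1$, this uses $X^*_\tau<\infty$ and $v(Y_t)\to\infty$. So $U^*$ is a supersolution, and the utility of \eqref{opt} is at least $\frac{x^{1-\gamma}}{1-\gamma}e^{\beta v(y)}$.

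\medskip
{\bf Step 2: No strategy does better.} We must show that $U_0\ge x^{1-\gamma}e^{\beta v(y)}$ for every strategy and every supersolution $U$.

We may assume $R>0$. Indeed, a supersolution for zero recovery is one for every $R>0$, and we can let $R\downarrow0$ at the end. We may also assume $X_\tau>0$. To arrange this, add $x'>0$ to the initial wealth and leave it in the riskfree asset. This preserves $c_t$ for $t<\tau$ and raises the bequest, so $U$ remains a supersolution, and we can let $x'\downarrow0$ at the end.

Now $Z$ is bounded, and so is $\nu:=\beta AZ+\frac{1-\gamma}{\gamma}\lambda$. Since $H$ decreases in $v$ and $\beta A\ge\kappa I$, on $\{\tilde v\le v(Y)\}$ we have
\[
H^{\pi,\tilde c}(Y,\tilde v,\tilde Z)-H(Y,v(Y),Z)\ge\nu\cdot(\tilde Z-Z)+\tfrac\kappa2|\tilde Z-Z|^2 .
\]
Put $J:=\min\{1,e^{\kappa(\tilde v-v(Y))}\}$ and $\cE:=\cE(\int\nu\cdot\dd B)$. By the formulas of It\^o and Tanaka, $J$ is a stochastic integral against $\dd B-\nu\,\dd t$ plus a nonincreasing process. Hence $J\cE$ is a nonnegative local supermartingale on $[0,\tau)$. The terminal condition and $X_\tau>0$ give $J_t\to1$ as $t\uparrow\tau$. Fatou's lemma yields $J_0\ge\E[\cE_\tau]$.

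It remains to check that $\E[\cE_\tau]=1$. Under the probability with density $\cE_{t\wedge\tau}$, the process $Y$ has covariance $G$ and a drift bounded independently of $t$, up to time $t\wedge\tau$. It\^o's formula for $e^{CY^1}$, with $C$ large, then bounds the mean of $t\wedge\tau$ under this probability uniformly in $t$. So $\E[\cE_t1_{\{t<\tau\}}]=O(1/t)$, and $\E[\cE_\tau]=1$. Thus $J_0=1$, that is, $\tilde v_0\ge v(y)$.\qed

\section{Proofs for Section \ref{sec:rare}}

Set $u_\eps:=v_\eps-v_0$, $c_0:=\delta^\psi e^{v_0}$, and
\[
\cL w:=\cL_0w+(M\nabla v_0)\cdot\nabla w,\qquad \cN[w]:=\cL w+\tfrac12\nabla w^\top M\nabla w .
\]
Then $u_\eps$ vanishes on $\partial\cD$ and solves
\begin{equation}\label{U}
\cN[u]=c_0(e^u-1)
\end{equation}
in $\cD_\eps$. In this appendix, subsolutions and supersolutions refer to \eqref{U}. Any $w\ge0$ with $\cN[w]\le0$ is a supersolution. We always take $\eps$ small, and $C$ denotes positive constants independent of $\eps$.

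It is convenient to rescale the exponents. Let
\[
m:=\tfrac{\psi-1}{2}\,\bar\zeta\in(0,1],\qquad s(z):=\tfrac{\psi-1}{2}\,\eta(z),\qquad s_*:=\min_Ks(z),
\]
and define
\[
\fd_s(z):=\tr\big(G(z)Q_s(z)\big)=\sum_{i=1}^k\Big(1+\frac{s\,a_i(z)}{\psi-1}\Big)^{-1}.
\]
Then $\fd_1=\fd$. Moreover, $s\mapsto\fd_s(z)$ is strictly decreasing and equals $2$ at $s=s(z)$. In particular,
\begin{equation}\label{equiv}
\psi\ge\psi_*\iff s_*\ge1\iff\min_K\fd\ge2 .
\end{equation}

On $\partial K_\eps$ we have $u_\eps=(\psi-1)\zeta\log(1/\eps)-v_0>0$. Comparison with constants, together with (E4) near $K$, gives
\begin{equation}\label{KO}
0\le u_\eps\le C-2\log(d-\eps)\quad\text{on }\cD_\eps .
\end{equation}
Furthermore,
\begin{equation}\label{data}
u_\eps\ge2m\log\tfrac1\eps-C\ \text{ on }\partial K_\eps,\qquad u_\eps\le2m\log\tfrac1\eps+C\ \text{ on }\partial K_{2\eps}.
\end{equation}
The second bound follows from \eqref{KO} if $m=1$, and from comparison with a constant if $m<1$.

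By \eqref{KO} and (E3), every sequence $\eps_j\downarrow0$ has a subsequence along which $u_\eps$ converges in $C^2_{\rm loc}(\overline\cD\setminus K)$. We call such a limit $u$ a \emph{limit solution}. It solves \eqref{U} in $\cD\setminus K$, vanishes on $\partial\cD$, and satisfies $0\le u\le C-2\log d$.

\subsection{Barriers}

For $F\in C^2(\R)$, the chain rule gives
\begin{equation}\label{chain}
\cN[F(w)]=F'\,\cN[w]+\tfrac12\nabla w^\top\big(F''G-F'(1-F')M\big)\nabla w .
\end{equation}
The function $F_0(x):=\kappa^{-1}\log(1+e^{\kappa x})\ge x^+$ satisfies $0<F_0'<1$ and $F_0''=\kappa F_0'(1-F_0')$. So \eqref{chain} and \eqref{MG} show that
\begin{equation}\label{soft}
\cN[w]\le0\quad\Longrightarrow\quad C+F_0(w)\text{ is a supersolution for every }C\ge0 .
\end{equation}

Fix $d_0>0$ such that $K_{d_0}\subset\cD$ and $z(y)$ is smooth on $K_{d_0}$.

\begin{lemma}\label{lem:gauge}
Let $s,t>0$, let $\phi:\R^n\to[0,1]$ be smooth, and put $\Phi:=s\log(t\phi^4/q_s)$. On the set $\{0<d<d_0,\ \phi^4\ge q_s\}$,
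\begin{align}
\cN[\Phi]&=\frac{s}{q_s}\Big(2-\fd_s(z)+O(d^{1/2})\Big),\label{NPhi}\\
\nabla\Phi^\top(G+sM)\nabla\Phi&=\frac{4s^2}{q_s}\Big(1+O(d^{1/2})\Big).\label{gradPhi}
\end{align}
The error terms do not depend on $t$.
\end{lemma}

\begin{proof}
The Jacobian of $y\mapsto y-z(y)$ is $EE^\top+O(d)$, and $Q_sEE^\top=Q_s$. Hence
\[
\nabla q_s=2Q_s(y-z)+O(d^2),\qquad\nabla^2q_s=2Q_s+O(d).
\]
At $z$ we have $Q_s(G+sM)Q_s=Q_s$, and the coefficients at $y$ and at $z$ differ by $O(d)$. Therefore
\[
\nabla q_s^\top(G+sM)\nabla q_s=4q_s+O(d^3),\qquad\tr(G\nabla^2q_s)=2\fd_s(z)+O(d).
\]
Now
\[
\cN[-s\log q_s]=-\frac{s}{2q_s}\tr(G\nabla^2q_s)+\frac{s}{2q_s^2}\nabla q_s^\top(G+sM)\nabla q_s+O(1/d),
\]
which proves the lemma for $\phi\equiv1$. In general, $\phi^4\ge q_s$ gives $1/\phi=O(d^{-1/2})$. So $\nabla\log\phi=O(d^{-1/2})$ and $\nabla^2\log\phi=O(1/d)$. Adding $4s\log\phi$ thus changes the left sides of \eqref{NPhi} and \eqref{gradPhi} by $O(d^{-3/2})$.
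\end{proof}

The next lemma locates the distance from $K$ at which $u_\eps$ falls to order one.

\begin{lemma}\label{lem:barrier}
For $s\ge m$, put $\varrho_\eps:=\eps^{1-m/s}$.
\begin{itemize}
\item[(a)] If $z_0\in K$ and $s>s(z_0)$, there is an open ball $\cU$ centered at $z_0$, independent of $\eps$, such that $u_\eps\ge2s\log(\varrho_\eps/d)-C$ on $\cU\cap\cD_\eps$.
\item[(b)] If $s<s_*$, then $u_\eps\le C$ on $\cD\cap\{d\ge2\varrho_\eps\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\fd_s(z_0)<2$, we can choose $\omega>0$ and a cutoff $\phi$ that equals one on a ball $\cU$ centered at $z_0$ and is supported in $\{d<d_0,\ \fd_s(z)\le2-2\omega\}$. Take $\Phi$ as in Lemma~\ref{lem:gauge}, with $t=t_0\varrho_\eps^2$ and $t_0\le1$. Let $\Omega:=\{y\in\cD_\eps:\phi>0,\ \Phi>0\}$. On $\Omega$ we have $q_s<t_0\phi^4$. By \eqref{NPhi}, $\cN[\Phi]\ge s\omega/q_s$ on $\Omega$ once $t_0$ is small.

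Since $s\ge m$ and $q_s\ge\eps^2/C$ on $\overline\Omega$, we also have
\[
e^\Phi\le t_0^s\,\eps^{2(s-m)}q_s^{-s}\le Ct_0^s\,q_s^{-m}\quad\text{on }\overline\Omega .
\]
Fix $t_0$ small, independently of $\eps$. As $m\le1$ and $q_s\le1$, this gives $c_0e^\Phi\le s\omega/q_s$, so $\Phi$ is a subsolution on $\Omega$. By \eqref{data}, it also gives $\Phi\le u_\eps$ on $\partial\Omega\cap\partial K_\eps$. On the rest of $\partial\Omega$ we have $\Phi=0\le u_\eps$. By (E1), $u_\eps\ge\Phi$ on $\Omega$. On $(\cU\cap\cD_\eps)\setminus\Omega$ we have $\Phi\le0\le u_\eps$. This proves (a).

(b) Take $\phi\equiv1$ and $t=\varrho_\eps^2$. Since $\min_K\fd_s>2$, \eqref{NPhi} gives $\cN[\Phi]\le0$ on $\{0<d<d_1\}$, for some $d_1>0$ independent of $\eps$. On $\partial K_{2\eps}$ we have $\Phi\ge2m\log(1/\eps)-C$. By \eqref{KO} and \eqref{data}, $u_\eps\le C+F_0(\Phi)$ on the boundary of $\{2\eps<d<d_1\}$. By \eqref{soft} and (E1), the same holds inside. Now $\Phi\le C$ where $d\ge2\varrho_\eps$, and \eqref{KO} covers the region $\{d\ge d_1\}$.
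\end{proof}

\begin{lemma}\label{lem:amplitude}
Let $u$ be a limit solution and $z_0\in K$. Put $W:=u+\log q_1$, which is bounded above near $K$.
\begin{itemize}
\item[(a)] If $\overline W:=\limsup_{y\to z_0}W>-\infty$, then $c_0(z_0)e^{\overline W}\le2-\fd(z_0)$.
\item[(b)] If $\underline W:=\liminf_{y\to z_0}W>-\infty$, then $c_0(z_0)e^{\underline W}\ge2-\fd(z_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $y_j\to z_0$ with $W(y_j)\to\overline W$. Let $B_j$ be the closed ball with center $y_j$ and radius $d(y_j)/2$. Then $\omega_j:=\max_{B_j}W-W(y_j)\to0$. The function
\[
y\mapsto W(y)-(4\omega_j+1/j)\,|y-y_j|^2/d(y_j)^2
\]
is smaller on $\partial B_j$ than at $y_j$, so it has an interior maximum point $y_j'$. Along $(y_j')$ we have $W\to\overline W$, $\nabla W=o(1/d)$, and $\nabla^2W\le o(d^{-2})I$. Insert $u=-\log q_1+W$ into \eqref{U}, and use \eqref{NPhi} with $s=1$ and $\phi\equiv1$. At $y'_j$ this gives
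\[
c_0(e^W-q_1)=q_1\cN[u]\le2-\fd(z_0)+o(1).
\]
Letting $j\to\infty$ proves (a). For (b), add the penalty instead of subtracting it, and take minimum points. The inequalities are then reversed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

{\bf Step 1: Linear estimates when $k\ge3$.} For a constant $\Lambda\ge0$, the Green function $\mathcal G(y,z)$ of $\cL-\Lambda$ on $\cD$ is comparable to that of the Laplacian \cite{HS82}. So it is at most $C|y-z|^{2-n}$, and at least $|y-z|^{2-n}/C$ when $y,z\in K_{d_0}$. Let $K'$ be either $K$ or a small closed ball in $K$. Put $P(y):=\int_{K'}\mathcal G(y,z)\,\dd z$, where $\dd z$ is surface measure (counting measure if $k=n$). Then $P>0$ and $\cL P=\Lambda P$ on $\cD\setminus K'$, and $P=0$ on $\partial\cD$. As $K$ has dimension $n-k$,
\begin{equation}\label{green}
P\le C\dist(\cdot,K')^{2-k},\qquad\text{and}\qquad P\ge d^{2-k}/C\ \text{ on }K_{d_0}\ \text{ if }K'=K .
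\end{equation}
The same holds with the generator of $Y$ in place of $\cL$. Taking $\Lambda=0$ and $K'=K$ for that generator, the maximum principle gives $p_\eps\asymp\eps^{k-2}$.

Next, let $\varrho\le d_0$, and let $u\ge0$ solve \eqref{U} in $\cD_\varrho$, with $u=0$ on $\partial\cD$ and $u\le C_1$ on $\partial K_\varrho$. By \eqref{MG}, $\cL(e^{\beta u}-1)\ge\beta e^{\beta u}\cN[u]\ge0$. The maximum principle and \eqref{green}, with $\Lambda=0$ and $K'=K$, give
\begin{equation}\label{far}
u(y)\le C\varrho^{k-2},
\end{equation}
where $C$ depends on $C_1$ and $y$ but not on $\varrho$.

\medskip
{\bf Step 2: Proof of (i).} Here $0<m\le s_*$, which forces $k\ge3$. By \eqref{cost} and \eqref{KO}, $\ell_\eps\asymp u_\eps(y)$. As $m/s_*=\bar\zeta/\eta_*$, it suffices to show that
\begin{equation}\label{goal}
u_\eps(y)=\eps^{(k-2)(1-m/s_*)+o(1)}.
\end{equation}
If $m=s_*$, the upper bound in \eqref{goal} follows from \eqref{KO}. If $m<s_*$, take $s\in(m,s_*)$. Lemma~\ref{lem:barrier}(b) and \eqref{far} give $u_\eps(y)\le C\eps^{(k-2)(1-m/s)}$, and we let $s\uparrow s_*$.

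For the lower bound, take $s>s_*$ and $z_0\in K$ with $s(z_0)=s_*$. Let $\cU$ be as in Lemma~\ref{lem:barrier}(a). Form $P$ with $\Lambda:=2\max c_0$ and a closed ball $K'$ of $K$ contained in $\cU$. Since $\varrho_\eps\to0$, the lemma provides $\omega>0$ such that $u_\eps\ge1$ at all points of $\cD_\eps$ within distance $\omega\varrho_\eps$ of $K'$. By \eqref{data}, also $u_\eps\ge1$ on $\partial K_\eps$. Consider
\[
\Omega:=\cD_\eps\cap\{\dist(\cdot,K')>\omega\varrho_\eps\},\qquad w:=\omega'\varrho_\eps^{k-2}P .
\]
By \eqref{green}, $w\le1$ on $\overline\Omega$ for a small $\omega'>0$ independent of $\eps$. Hence $w\le u_\eps$ on $\partial\Omega$, and
\[
\cN[w]\ge\cL w=\Lambda w\ge c_0(e^w-1)\quad\text{on }\Omega .
\]
By (E1), $u_\eps(y)\ge\omega'P(y)\,\eps^{(k-2)(1-m/s)}$. Letting $s\downarrow s_*$ completes the proof of \eqref{goal}.

\medskip
{\bf Step 3: Proof of (ii).} Let $u$ be a limit solution. For any $z_0$ with $s(z_0)<m$, Lemma~\ref{lem:barrier}(a) with $s=m$ gives
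\begin{equation}\label{weak}
u\ge-2m\log d-C\quad\text{near }z_0 .
\end{equation}
Such a point exists because $s_*<m$, so $u\not\equiv0$. We can view \eqref{U} as a homogeneous linear equation for $u$ with locally bounded coefficients. Since $k\ge2$, the set $\cD\setminus K$ is connected. The strong maximum principle therefore gives $u>0$ on $\cD\setminus K$. As this holds for every limit solution, $\liminf u_\eps(y)>0$. With \eqref{KO} and \eqref{cost}, this proves (ii).

\medskip
{\bf Step 4: Proof of (iii).} By \eqref{equiv}, $\fd\ge2$ on $K$, and so $k\ge3$. It suffices to show that every limit solution $u$ is zero. By Lemma~\ref{lem:amplitude}(a),
\begin{equation}\label{small}
u+\log q_1\to-\infty\quad\text{at every point of }K .
\end{equation}

The function $\Phi:=-\log q_1$ satisfies only $\cN[\Phi]\le Cd^{-3/2}$, so we correct it. Let $\alpha:=\min\{\kappa/2,1/8\}$ and $F(x):=x+e^{-\alpha x}$. Where $q_1\le1$, we have $1-F'(\Phi)=\alpha q_1^\alpha\le1/8$ and $F''=\alpha(1-F')$. By \eqref{MG}, $\alpha G-F'M\le-\frac38\kappa G$ there. Now \eqref{chain} and \eqref{gradPhi} give
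\[
\cN[F(\Phi)]=F'\cN[\Phi]+\tfrac\alpha2q_1^\alpha\,\nabla\Phi^\top(\alpha G-F'M)\nabla\Phi\le Cd^{-3/2}-d^{2\alpha-2}/C .
\]
As $2\alpha-2<-3/2$, this is negative on $\{0<d<d_1\}$ for some $d_1>0$.

Let $C_1:=\max_{\partial K_{d_1}}u$. By \eqref{soft}, for every $T\in\R$ the function $C_1+F_0(F(\Phi)-T)$ is a supersolution on $\{0<d<d_1\}$. It dominates $u$ on $\partial K_{d_1}$ and, by \eqref{small}, near $K$. By (E1), it dominates $u$ on the whole set. Letting $T\to\infty$ gives $u\le C_1$ on $\{0<d<d_1\}$. Then \eqref{far} with $\varrho\downarrow0$ yields $u=0$.

\medskip
Finally, let $\zeta=\infty$. Then $m=1$, so (ii) applies exactly when $s_*<1$. Hence \eqref{iff} follows from (ii), (iii) and \eqref{equiv}.\qed

\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}

By \eqref{opt}, the limiting strategies correspond to the limit solutions $u$, through
\[
\tilde c=c_0e^u,\qquad\pi=\pi^*_0+\tfrac\beta\gamma\Pi\Sigma^\top\nabla u .
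\]
Step 3 above shows that $\tilde c>c_0=\tilde c_0^*$. Fix a limit solution $u$ and $z_0\in K$ with $s(z_0)<m$.

\medskip
{\bf Step 1: The singularity has maximal strength.} We claim that $u\ge-\log q_1-C$ near $z_0$. Let
\[
\underline s:=\liminf_{y\to z_0}\frac{u(y)}{-2\log d(y)} .
\]
By \eqref{weak} and \eqref{KO}, $\underline s\in[m,1]$. Put
\[
\omega:=\frac{2-\fd_m(z_0)}{12}\in\Big(0,\frac16\Big),\qquad s:=\min\Big\{1,\frac{\underline s}{1-\omega/2}\Big\}\ge m .
\]
Then $(1-\omega)s<\underline s$, and we fix $s'$ strictly between these two numbers. Choose a cutoff $\phi$ that equals one near $z_0$, with support so small that $u\ge-2s'\log d$ and $2-\fd_s(z)\ge11\omega$ on it. Take $\Phi$ as in Lemma~\ref{lem:gauge}, and let $\Omega:=\{d>0,\ \phi>0,\ \Phi>0\}$. Since $s\le1$, we have $G+M\le(G+sM)/s$, and $e^\Phi\le t/q_s$ on $\Omega$. So, for a small fixed $t$, the following hold on $\Omega$:
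\[
\cN[\Phi]\ge\frac{10\,\omega s}{q_s},\qquad\nabla\Phi^\top(G+M)\nabla\Phi\le\frac{5s}{q_s},\qquad c_0e^\Phi\le\frac{\omega s}{q_s}.
\]

We cannot compare $\Phi$ with $u$ directly, because $\Phi$ might grow faster near $K$. We therefore bend it at a high level $T$, using $F(x):=x-\omega\log(1+e^{x-T})$. This function satisfies
\[
1-\omega\le F'\le1,\qquad-\omega\le F''\le0,\qquad F(x)\le\min\{x,\,(1-\omega)x+\omega T\}.
\]
By \eqref{chain},
\[
\cN[F(\Phi)]\ge\frac{5\,\omega s}{q_s}-\frac\omega2\cdot\frac{5s}{q_s}\ge c_0e^{\Phi}\ge c_0e^{F(\Phi)}\quad\text{on }\Omega,
\]
so $F(\Phi)$ is a subsolution. On $\partial\Omega\setminus K$ it is negative, hence below $u$. As $d\to0$ within $\Omega$, we have $F(\Phi)-u\to-\infty$, because $(1-\omega)s<s'$. By (E1), $u\ge F(\Phi)$ on $\Omega$. Letting $T\to\infty$ gives $u\ge\Phi$ on $\Omega$. In particular $\underline s\ge s$, and by the definition of $s$ this forces $s=1$. The claim follows.

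\medskip
{\bf Step 2: Proof of \eqref{blowup}.} By Step 1, both parts of Lemma~\ref{lem:amplitude} apply. So $W=u+\log q_1$ has a finite limit at $z_0$, and $c_0q_1e^u\to2-\fd(z_0)$. This is the formula for $\tilde c$.

For the portfolio, take $y_j\to z_0$ and write $d_j:=d(y_j)$. The functions $w_j(x):=u(y_j+d_jx)+2\log d_j$ are uniformly bounded on $\{|x|<1/2\}$. They solve equations of the form \eqref{general} with uniformly smooth and uniformly elliptic coefficients. By (E3), they are bounded in $C^2(\{|x|\le1/4\})$, and hence so are the functions $x\mapsto W(y_j+d_jx)$. The latter converge uniformly to a constant, so their gradients at $x=0$ tend to zero. Thus $\nabla u=-\nabla\log q_1+o(1/d)$, which is the formula for $\pi$.

\medskip
{\bf Step 3: Convergence of the whole family.} If $\zeta=\infty$ and $\eps'<\eps$, then (E1) gives $u_{\eps'}\le u_\eps$ on $\cD_\eps$. So there is only one limit solution $u^\infty$. Now suppose $\bar\zeta>\max_K\eta$, and let $u$ be any limit solution for the severity $\zeta$. Step 2 applies to both $u$ and $u^\infty$ at every point of $K$, so $u-u^\infty\to0$ there. By (E1), $u=u^\infty$.\qed

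\subsection{Proof of Proposition \ref{prop:cap}}\label{app:cap}

Let $u_j\ge0$ be the solution of \eqref{U} that corresponds to zero recovery on $\partial K^j$. By (E1) and (E3), $u_j$ decreases to a solution $u$ on $\cD\setminus K$ that vanishes on $\partial\cD$. The set $K$ is negligible if and only if $u=0$.

For $p>1$, let $\Psi_p$ be the largest nonnegative solution of $\cL\Psi=\Psi^p$ in $\cD\setminus K$ that vanishes on $\partial\cD$. It is the decreasing limit of solutions that blow up on $\partial K^j$, so it dominates every nonnegative subsolution of this equation that vanishes on $\partial\cD$. By Baras and Pierre \cite{BP84}, $\Psi_p=0$ if and only if $\capa_{2,p/(p-1)}(K)=0$.

First take $p=1+1/\kappa_2$ and $w:=e^{\kappa_2u}-1$. Since $M\le\kappa_2G$,
\[
\cL w\ge\kappa_2c_0\big((1+w)^p-(1+w)\big)\ge w^p/C .
\]
So a positive multiple of $w$ lies below $\Psi_p$. This proves the first implication.

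Now take $p=1+1/\kappa_1$ and suppose $\Psi_p\ne0$. Then $\Psi_p$ is unbounded. Otherwise, as $Y$ avoids $K$, $\Psi_p(Y)$ would be a bounded nonnegative submartingale that ends at zero. For $t>0$, put $w:=\kappa_1^{-1}\log(t\Psi_p)$ on $\{\Psi_p>0\}$. Since $M\ge\kappa_1G$,
\[
\cN[w]\ge\frac{\cL\Psi_p}{\kappa_1\Psi_p}=\kappa_1^{-1}t^{-1/\kappa_1}e^w .
\]
So $w$ is a subsolution for small $t$, and (E1) gives $u_j\ge w$ for all $j$. Thus $u$ is unbounded, and $K$ is not negligible.\qed

\section{Proofs for Section \ref{sec:ex}}\label{app:Heston}

\begin{proof}[Proof of Proposition \ref{prop:Heston}]
Put $a:=\beta(1-\frac{\gamma-1}{\gamma}\rho^2)$ and $b_2:=b_1+\frac{\gamma-1}{\gamma}\rho\varsigma\lambda_0$. Condition \eqref{Feller} reads $\varphi\ge1+a$, and \eqref{HJB} becomes
\begin{equation}\label{ODE}
\tfrac12\varsigma^2y\big(v''+a(v')^2\big)+(b_0-b_2y)v'+h=\delta^\psi e^v,
\end{equation}
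with $h$ bounded on $[0,\bar y]$. Let $v_\eps$ and $\hat v_\eps$ be the solutions for $R=0$ and $R=1$, respectively.

\medskip
{\bf Step 1: Passing to the limit.} Large constants are supersolutions of \eqref{ODE}. Since $b_0>0$, the function $C(e^{Ty}-e^{T\bar y})$ is a subsolution for large $T$ and $C$. Hence $|\hat v_\eps|\le C_0$, uniformly in $\eps$. For $v=\log(Cy/(y-\eps)^2)$, the left side of \eqref{ODE} is at most $C'y/(y-\eps)^2$, with $C'$ independent of $C$ and $\eps$. Comparing with the solutions for $R>0$ and letting $R\downarrow0$, we obtain
\[
\hat v_\eps\le v_\eps\le\log\frac{Cy}{(y-\eps)^2}.
\]
Along subsequences, $(v_\eps,\hat v_\eps)$ therefore converges to a pair $(v,\hat v)$ of solutions on $(0,\bar y]$ that vanish at $\bar y$. The function $f:=e^{a(v-\hat v)}$ satisfies $1\le f\le Cy^{-a}$.

Introduce the variable
\[
x(y):=\int_y^{\bar y}\frac{\dd y'}{w(y')},\qquad\text{where}\quad w(y):=y^\varphi\exp\Big(2a\hat v(y)-\frac{2b_2y}{\varsigma^2}\Big)\asymp y^\varphi .
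\]
Subtracting the equations for $v$ and $\hat v$ gives
\begin{equation}\label{fxx}
f_{xx}=\frac{2a\delta^\psi e^{\hat v}w^2}{\varsigma^2y}\,f\,(f^{1/a}-1),\qquad f|_{x=0}=1 .
\end{equation}
As $y\downarrow0$, we have $x\asymp y^{1-\varphi}\to\infty$, and the coefficient in \eqref{fxx} is of order $y/x^2$. By \eqref{fxx}, $f$ is convex in $x$. By uniqueness for ordinary differential equations, either $f\equiv1$, or $f_x>0$ at $x=0$ and thus $f\ge1+x/C$.

\medskip
{\bf Step 2: The case $\varphi\ge1+a$.} Suppose $f\not\equiv1$. For small $y$, we then have $f^{1/a}\ge x^{1/a}/C\ge1/(Cy)$. By \eqref{fxx}, $f_{xx}\ge1/(Cx)$ for large $x$, so $f/x\to\infty$. This contradicts $f\le Cy^{-a}\le Cx$. Hence $f\equiv1$ along every convergent subsequence, and $\ell_\eps\to0$.

\medskip
{\bf Step 3: The case $\varphi<1+a$.} For $\underline v:=\log(t/y)$, the left side of \eqref{ODE} equals $\frac{\varsigma^2}{2y}(1+a-\varphi)+b_2+h$. So, for a small fixed $t>0$, $\underline v$ is a subsolution on $(0,te^{C_0})$. At the right endpoint it equals $-C_0\le v_\eps$. By (E1), $v_\eps\ge\underline v$ on $(\eps,te^{C_0})$. Thus $v$ is unbounded and $f\not\equiv1$. By Step 1, $f>1$ on $(0,\bar y)$ along every convergent subsequence, which gives $\liminf\ell_\eps>0$.
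\end{proof}

\end{document}
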